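\documentclass[aps,prx,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndLoop}
\algtext*{EndIf}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\AB}{\hat A_{\mathcal B}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Quantum Inference on Bayesian Networks at Amortized Cost Polynomial in the Indegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum rejection sampling draws an exact posterior sample from a Bayesian network with $n$ nodes and indegree $m$ using $\Oh(n2^mP(e)^{-1/2})$ gates, where $P(e)$ is the probability of the evidence. Compared with the classical cost $\Oh(nmP(e)^{-1})$, it gains a square root in $P(e)$ and loses exponentially in $m$. We show that the loss can be confined to a one-time charge. Our algorithm returns an exact sample using an expected $\Oh(nm^3P(e)^{-1/2})$ gates, plus a setup cost of $\Oh(n2^{m^2/4+2m})$ gates and qubits that is independent of the evidence and is shared by all samples. Each conditional probability table is applied by a chain of gate teleportations, whose resource states are made in bulk and selected by classical feed-forward. For tables of finite precision, a second construction lowers the setup factor to $2^{\Oh(m\log m)}$, with $2^{\epsilon m}$ in place of $m^3$ for any fixed $\epsilon>0$. No oracle or quantum random access memory is assumed, and the gates that make the resource states are included in every bound.
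\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

What does it cost to consult a table? A classical program computes an address and reads one entry. A quantum program may hold its address in superposition, and then seems obliged to visit every entry on every occasion. The difference matters for Bayesian networks, which describe a distribution on $n$ bits by $n$ tables of conditional probabilities. If a node has $m$ parents, its table has $2^m$ entries.

The basic inference task on such a network is to sample query variables $\mathcal Q$ given that evidence variables $\mathcal E$ take the value $e$. Even approximate inference is NP-hard \cite{Dagum}, and classical rejection sampling spends time $\Oh(nmP(e)^{-1})$ per sample. Low, Yoder and Chuang \cite{LYC} proved that a quantum state encoding the joint distribution can be prepared with $\Oh(n2^m)$ gates. With amplitude amplification \cite{BHMT}, this gives a sampler of cost $\Oh(n2^mP(e)^{-1/2})$. Later constructions and applications \cite{Borujeni,Li,Cunha} retain the factor $2^m$ in every Grover iteration.

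There is a good reason for this factor. The tables contain $n2^m$ free parameters, so a single exact state preparation cannot be cheaper in general. Known ways of economizing reach the square root of the table size. If only non-Clifford gates are counted, a table can be read at cost about $2^{m/2}$ \cite{LKS,GKW}, although the total number of gates stays near $2^m$. If all gates are counted, one can use mass production, in which many \emph{parallel} copies of an operation cost little more than one \cite{Kretschmer,HKW,Sun}. Huggins, Khattar and Wiebe \cite{HKW} observed that $K$ such copies save a factor $\sqrt K$ in amplitude amplification. The parallel lookups of Beals et al.\ \cite{Beals} permit $K\approx2^m$, so together these results replace $2^m$ by $2^{m/2}$, up to factors polynomial in $m$ and the precision. We regard this as the bound to beat.

To go further one must economize on \emph{sequential} uses of a table, since each Grover iteration acts on the output of the previous one. Ref.~\cite{HKW} does so with a resource state construction, credited there to Gidney, that saves almost a factor of two, and asks whether two is the limit. Dalzell et al.\ \cite{Dalzell} iterate this kind of teleportation until no correction remains, and so read a Boolean table with $\mathrm{poly}(m)$ fault-tolerant gates. However, their resource states come from a separate quantum random access memory (QRAM) device, such as the one proposed in \cite{Jain}, and each query needs classical work of order $2^m$. The use of precomputed states for teleportation corrections is studied in \cite{HM}, and stockpiles of single-qubit resource states are used for compilation in \cite{Zhang}.

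In this paper we show that sequential uses of an arbitrary table of $2^m$ rotation angles have amortized cost $\Oh(m^3)$, with no error and no QRAM. It follows that an exact sample from $P(\mathcal Q|\mathcal E=e)$ costs an expected
\begin{equation}\label{eq:main}
\Oh\!\left(nm^3P(e)^{-1/2}+nS_m\right),\quad S_m=2^{m^2/4+2m},
\end{equation}
gates and classical steps. The idea is that the corrections which can arise in a chain of teleportations form a finite family, even for real angles, indexed by the affine subspaces of an $m$-dimensional binary space. We keep a stock of resource states for every member of this family. These states do not depend on the data register, so they can be made in parallel although they are consumed in sequence. The price is memory: the stock occupies up to $\Oh(nS_m)$ qubits. We also give an algebraic method that shrinks the stock by periodically rewriting the pending correction.

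Section~\ref{sec:bn} fixes the problem and the cost model. Sections~\ref{sec:phase} and~\ref{sec:aa} review gate teleportation and amplitude amplification, and section~\ref{sec:alg} describes the algorithm. Resource states are built in section~\ref{sec:batch} and used for our main state preparation theorem in section~\ref{sec:prep}. Section~\ref{sec:small} reduces the stock, and section~\ref{sec:ff} shows that intermediate measurements cannot be dispensed with. We total the cost of inference in section~\ref{sec:time} and discuss what remains open in section~\ref{sec:conc}.

\section{Bayesian Networks}
\label{sec:bn}

A Bayesian network $\mathcal B$ on binary variables $X_1,\dots,X_n$, listed in topological order, specifies the distribution
\begin{equation}
P(x_1,\dots,x_n)=\prod_{i=1}^nP(x_i|\operatorname{parents}(X_i)).
\end{equation}
Each node has at most $m\ge1$ parents, and we assume $P(e)>0$. The table entries are arbitrary real numbers in $[0,1]$ unless stated otherwise.

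Following \cite{LYC}, we encode the network in its q-sample $\ket{\psi_{\mathcal B}}=\sum_x\sqrt{P(x)}\ket x$. For each setting $a$ of the parents of $X_i$, choose $\theta_i(a)\in[0,\pi/2]$ with $\sin^2\theta_i(a)=P(X_i=1|a)$. Define the uniformly controlled rotation
\begin{equation}
\hat U_i=\sum_{a}\ket a\bra a\otimes e^{-i\theta_i(a)\hat Y},
\end{equation}
whose controls are the parents and whose target is qubit $i$. Then $\AB=\hat U_n\cdots\hat U_1$ maps $\ket0^{\otimes n}$ to $\ket{\psi_{\mathcal B}}$. Each $\hat U_i$ has a circuit of $\Oh(2^m)$ gates \cite{Bergholm}, which gives the bound $\Oh(n2^m)$ of \cite[Theorem 2]{LYC}. By adding dummy controls, we may assume that every $\hat U_i$ has exactly $m$ of them.

As in \cite{LYC}, we count CNOTs and arbitrary single-qubit gates, with no restriction on connectivity and no charge for idle qubits. A single-qubit measurement also counts as a gate. Our circuits are adaptive, as in \cite{HKW,Zhang}: a classical controller chooses the next gate, including the qubits it acts on, from earlier measurement outcomes. Thus every qubit is addressed classically. The controller is a random access machine with unit-cost operations on addresses and on real numbers, as is assumed in the classical bound $\Oh(nmP(e)^{-1})$. The \emph{cost} of a procedure is its number of gates plus its number of classical steps, starting from qubits in the state $\ket0$.

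\section{Phase States}
\label{sec:phase}

It is convenient to work with diagonal operators. We identify $r$-bit strings with vectors in $\F_2^r$.

\begin{defn}
For $\phi:\F_2^r\to\mathbb R$, let $\hat D_\phi\ket y=e^{i\phi(y)}\ket y$. The \emph{phase state} of $\phi$ is $\ket\phi=\hat D_\phi\ket+^{\otimes r}$.
\end{defn}

Conjugating the target qubit by a fixed Clifford gate turns a uniformly controlled rotation with angles $\theta$ into $\hat D_\phi$, where $r=m+1$ and
\begin{equation}\label{eq:phi}
\phi(a,z)=(-1)^z\theta(a).
\end{equation}
Conjugating the target by a bit flip turns this operator into its inverse. It therefore suffices to implement $\hat D_\phi$ for functions of the form \eqref{eq:phi}.

We use two standard ways of applying a diagonal operator. The first starts from the Walsh expansion
\begin{equation}
\phi(y)=\sum_{\xi\in\F_2^r}\tilde\phi(\xi)(-1)^{\xi\cdot y}.
\end{equation}
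The term indexed by $\xi$ is applied by computing the parity $\xi\cdot y$, rotating it about the $z$-axis, and uncomputing it. If the expansion has $s$ terms, this \emph{direct circuit} has $\Oh(rs)$ gates.

The second is gate teleportation \cite{GC}, in the form used in \cite{Dalzell}. Let the data register and the rest of the computer be in the state $\sum_y\ket y\ket{\eta_y}$. Adjoin a copy of $\ket\phi$, and apply a CNOT from each data qubit to the matching qubit of the copy. The result is
\begin{equation}\label{eq:tele}
2^{-r/2}\sum_{b\in\F_2^r}\Big(\sum_ye^{i\phi(y+b)}\ket y\ket{\eta_y}\Big)\ket b.
\end{equation}
Now measure the last register and reset it. The outcome $b$ is uniform whatever the data, and the phase $\phi(y+b)$ has been applied in place of $\phi(y)$. To complete $\hat D_\phi$, it remains to apply the correction $\hat D_{\Delta_b\phi}$, where
\begin{equation}\label{eq:delta}
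\Delta_b\phi(y)=\phi(y)-\phi(y+b).
\end{equation}
We call this step \emph{teleporting} $\ket\phi$. It takes $\Oh(r)$ gates.

\section{Amplitude Amplification}
\label{sec:aa}

Let $\hat A$ be a unitary on $n'$ qubits, and write $\hat A\ket0^{\otimes n'}=\sqrt p\ket{\mathrm{good}}+\sqrt{1-p}\ket{\mathrm{bad}}$, where the first term is the component in which the evidence qubits read $e$. The Grover iterate is $\hat G=-\hat A\hat S_0\hat A^\dagger\hat S_e$. Here $\hat S_0$ and $\hat S_e$ change the sign of the all-zero string and of the strings with $\mathcal E=e$, respectively. Both are multiply controlled phase flips, which take $\Oh(n')$ Clifford and Toffoli gates with ancillas.

We use the procedure QSearch of \cite[Theorem 3]{BHMT}. It runs a series of trials, each of which prepares $\hat G^j\hat A\ket0^{\otimes n'}$ for a suitably random $j\ge0$ and measures it, and it stops at the first good outcome. It needs no knowledge of $p>0$, and its expected number of uses of $\hat A$ and $\hat A^\dagger$ is $\Oh(p^{-1/2})$.

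The iterate preserves the span of $\ket{\mathrm{good}}$ and $\ket{\mathrm{bad}}$. Hence, if the evidence qubits are measured first, a successful trial leaves exactly the state $\ket{\mathrm{good}}$. For $\hat A=\AB$ we have $p=P(e)$, and this state is the q-sample of the posterior. Measuring its query qubits gives an exact sample from $P(\mathcal Q|\mathcal E=e)$.

\section{The Stocked Teleportation Algorithm}
\label{sec:alg}

We leave this outer loop as it is and change how each rotation is carried out. Fix a function $\phi$ of the form \eqref{eq:phi}. Since it is odd under flipping $z$, its Walsh coefficients vanish outside the $m$-dimensional affine space
\begin{equation}
W_*=\{\xi\in\F_2^{m+1}:\xi_{m+1}=1\}.
\end{equation}

\begin{defn}
For a nonempty affine subspace $W\subseteq W_*$ and a string $b\in\F_2^{m+1}$, let
\begin{align}
\phi_W(y)&=\frac{2^m}{|W|}\sum_{\xi\in W}\tilde\phi(\xi)(-1)^{\xi\cdot y},\label{eq:phiW}\\
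W_b&=\{\xi\in W:\xi\cdot b=1\}.
\end{align}
\end{defn}

In particular $\phi_{W_*}=\phi$. For each $W$ we reserve a block of qubits, called a \emph{shelf}, with room for $2^{m+1}$ copies of $\ket{\phi_W}$. The shelves together form the \emph{stock}. They start empty, and their contents persist from one use of the rotation to the next. Algorithm~\ref{alg:main} shows a single use.

\begin{algorithm}
\caption{\label{alg:main}Apply $\hat D_\phi$ to the data register}
\begin{algorithmic}
\State $W\leftarrow W_*$
\Loop
\If{shelf $W$ is empty}
\State fill it with $2^{m+1}$ copies of $\ket{\phi_W}$
\EndIf
\State teleport one copy from shelf $W$, with outcome $b$
\If{$W_b=\emptyset$}
\State \Return
\ElsIf{$W_b=W$}
\State apply $\hat D_{2\phi_W}$ by its direct circuit and \Return
\EndIf
\State $W\leftarrow W_b$
\EndLoop
\end{algorithmic}
\end{algorithm}

Two of its steps can be exponentially expensive, namely filling a shelf and running the direct circuit. In the next section we show that the algorithm is correct and that both steps are rare enough to cost only $\mathrm{poly}(m)$ on average.

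\section{Circuit Constructions}
\label{sec:circuits}

\subsection{Phase State Preparation}
\label{sec:batch}

We first show how to fill a shelf. Evaluating one function on many inputs by sorting them is an old technique \cite{Paul,Beals}. We combine it with Hamming weight phasing \cite{Gidney}, so that the angles never have to be rounded.

\begin{lem}\label{lem:batch}
For every $\phi:\F_2^r\to\mathbb R$, the state $\ket\phi^{\otimes2^r}$ can be prepared exactly with $\Oh(r^22^r)$ gates and qubits, all ancillas being returned to $\ket0$. If $\phi$ takes values in $\pi\mathbb Z$, Clifford and Toffoli gates suffice.
\end{lem}

\begin{proof}
Put $K=2^r$ and prepare $K$ registers in the state $\ket+^{\otimes r}$. Regard their contents $y_1,\dots,y_K$ as integers in $[0,K)$, and let $\nu_y$ be the number of registers that hold $y$. We must apply the phase
\begin{equation}\label{eq:hist}
\sum_{c=1}^K\phi(y_c)=\sum_{y=0}^{K-1}\nu_y\phi(y).
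\end{equation}

The following Boolean circuit computes all the $\nu_y$. Sort the $K$ keys $2y_c$ together with $K$ constant markers $2y+1$, for $0\le y<K$. The marker $2y+1$ lands at position
\begin{equation}
p_y=y+1+\sum_{y'\le y}\nu_{y'}.
\end{equation}
Attach to each item its position in this list. Sort again, now by the parity of the key first and its value second. The markers occupy the last $K$ places in increasing order, so $p_0,\dots,p_{K-1}$ appear on known wires. Finally, $\nu_y=p_y-p_{y-1}-1$, with $p_{-1}=0$.

A sorting network on $2K$ items with $\Oh(K\log K)$ comparators can be constructed in polynomial time \cite{AKS}. Our items have $\Oh(r)$ bits, so the whole circuit has size $\Oh(r^2K)$. Run it reversibly with NOT, CNOT and Toffoli gates, keeping all intermediate values \cite{Bennett}. For every $y$ and $0\le j\le r$, apply $\operatorname{diag}(1,e^{i2^j\phi(y)})$ to bit $j$ of $\nu_y$. This produces the phase \eqref{eq:hist}. Then run the Boolean circuit backwards. If $\phi$ takes values in $\pi\mathbb Z$, each of these diagonal gates is $\hat I$ or $\hat Z$.
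\end{proof}

The Boolean circuit is independent of $\phi$, so the controller generates it once, in time $2^{\Oh(r)}$.

Suppose a shelf is filled in this way whenever a copy is requested and none is left. If $k$ copies are withdrawn in all, it is filled $\lceil k/2^r\rceil$ times. The number of gates spent on that shelf is therefore
\begin{equation}\label{eq:shelf}
\Oh(r^22^r+r^2k),
\end{equation}
however the requests are spread over time.

\subsection{Repeated Bayesian Q-sample Preparation}
\label{sec:prep}

The next lemma shows that teleportation keeps us within the family $\{\phi_W\}$, apart from one outcome whose probability is inversely proportional to the cost of repairing it.

\begin{lem}\label{lem:halve}
Let $W\subseteq W_*$ be a nonempty affine subspace. Then
\begin{equation}
\Delta_b\phi_W=\begin{cases}
0&\text{if }W_b=\emptyset,\\
2\phi_W&\text{if }W_b=W,\\
\phi_{W_b}&\text{otherwise.}
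\end{cases}
\end{equation}
In the last case $W_b$ is an affine subspace of size $|W|/2$. For uniform $b$, the second case has probability $1/(2|W|)$.
\end{lem}

\begin{proof}
The operation $\Delta_b$ multiplies the Walsh coefficient at $\xi$ by $1-(-1)^{\xi\cdot b}$. Thus
\begin{equation}
\Delta_b\phi_W(y)=\frac{2^{m+1}}{|W|}\sum_{\xi\in W_b}\tilde\phi(\xi)(-1)^{\xi\cdot y}.
\end{equation}
The affine function $\xi\mapsto\xi\cdot b$ is either constant on $W$ or equal to $1$ on an affine subspace of half its size. Comparison with \eqref{eq:phiW} gives the three cases.

Let $|W|=2^k$ and choose $k+1$ affinely independent points of $W$. They are linearly independent, because all have last coordinate $1$. Their inner products with a uniform $b$ are therefore independent uniform bits. We have $W_b=W$ exactly when all these bits equal $1$, which has probability $2^{-k-1}$.
\end{proof}

Below, a \emph{sequence of $N$ uses} of an operator may be interleaved with arbitrary operations that do not touch the stock. Whether another use follows may depend on everything observed so far, so $N$ can be random. Its expectation is $\bar N$.

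\begin{thm}\label{thm:rotation}
Let $\hat U$ be any uniformly controlled rotation with $m$ controls. A sequence of $N$ uses of $\hat U$ and $\hat U^\dagger$ can be implemented exactly at expected cost $\Oh(S_m+m^3\bar N)$ on $\Oh(S_m)$ qubits, where $S_m=2^{m^2/4+2m}$.
\end{thm}

\begin{proof}
By section~\ref{sec:phase}, it suffices to apply $\hat D_\phi$, for which we use Algorithm~\ref{alg:main}.

\emph{Correctness.} At the start of each round of the loop, the operator still to be applied is $\hat D_{\phi_W}$. This holds initially, and it is maintained by \eqref{eq:delta} and Lemma~\ref{lem:halve}. The same lemma shows that nothing remains at either exit. Since $|W|$ halves in each round that does not exit, there are at most $m+1$ rounds. Every sequence of outcomes thus results in exactly $\hat D_\phi$, with a probability that is independent of the data. Unused copies are untouched and remain unentangled.

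\emph{Number of shelves.} The number of affine subspaces of codimension $j$ in $W_*$ is
\begin{equation}
2^j\prod_{i=0}^{j-1}\frac{2^{m-i}-1}{2^{j-i}-1}\le\frac{2^{j(m+1-j)}}{\prod_{i\ge1}(1-2^{-i})}\le4\cdot2^{j(m+1-j)}.
\end{equation}
Since $j(m+1-j)=\frac{(m+1)^2}4-(j-\frac{m+1}2)^2$, the sum over $j$ is $\Oh(2^{(m+1)^2/4})$.

\emph{Gates.} At most $(m+1)N$ copies are withdrawn. Summing \eqref{eq:shelf} over all shelves with $r=m+1$, the gates spent on filling number
\begin{equation}
\Oh\big(m^22^m2^{(m+1)^2/4}+m^3N\big)=\Oh(S_m+m^3N).
\end{equation}
The teleportations take $\Oh(m^2N)$ gates. In a round with subspace $W$, the direct circuit has $\Oh(m|W|)$ gates. Conditioned on the entire past, it is run with probability $1/(2|W|)$. It therefore contributes $\Oh(m)$ expected gates per round, and $\Oh(m^2\bar N)$ in all. Measured qubits are reset and reused, so the shelves and one workspace for Lemma~\ref{lem:batch} occupy $\Oh(S_m)$ qubits.

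\emph{Classical steps.} The controller represents $W$ by its defining equations in reduced row echelon form. This is a string of $\Oh(m^2)$ bits, which indexes a binary trie holding the location and occupancy of each shelf. Adding the equation $\xi\cdot b=1$, deciding among the three cases, and finding the next shelf take $\Oh(m^2)$ steps per round. The terms of a direct circuit are listed in $\Oh(m^2+m|W|)$ steps. When a shelf is filled, the values of $\phi_W$ are obtained by testing each $\xi$ for membership in $W$ and applying a fast Walsh transform, in $\Oh(m^22^m)$ steps. Computing $\tilde\phi$ and generating the sorting network take $2^{\Oh(m)}=\Oh(S_m)$ steps, once. All of these fit within the stated bound.
\end{proof}

The saving for sequential queries is thus not limited to a factor of two, which answers the question of \cite{HKW} when enough memory is available. Our main result on state preparation follows.

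\begin{thm}\label{thm:prep}
Let $\mathcal B$ be a Bayesian network with $n$ nodes and indegree at most $m$. A sequence of $N$ uses of $\AB$ and $\AB^\dagger$ can be implemented exactly at expected cost
\begin{equation}
\Oh\big(n\min\{S_m+m^3\bar N,\;2^m\bar N\}\big)
\end{equation}
on $\Oh(nS_m)$ qubits.
\end{thm}

\begin{proof}
Let $N_0=\lceil S_m/2^m\rceil$. For the first $N_0$ uses, apply each $\hat U_i$ or its inverse by the circuit of \cite{Bergholm}. For later uses, apply Theorem~\ref{thm:rotation}, with a separate stock for each node. Up to a constant factor, the expected cost per node is at most $m^3\bar N$ plus the expectation of
\begin{equation}
2^m\min\{N,N_0\}+S_m\mathbf 1[N>N_0]\le3\min\{S_m,2^mN\}.
\end{equation}
The claim follows because $m^3=\Oh(2^m)$.
\end{proof}

\subsection{Reducing the Stock}
\label{sec:small}

The exponent of $S_m$ is quadratic because a shelf label records up to $m$ outcomes of about $m$ bits each. We now show that, for Boolean tables, it is enough to record $\Oh(\log m)$ outcomes at a time.

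For a Boolean function $h$, write $\hat D_{\pi h}$ for the operator with entries $(-1)^{h}$. In this subsection $\Delta_ch(u)=h(u)+h(u+c)$ modulo $2$, so the correction after teleporting $\ket{\pi h}$ with outcome $c$ is $\hat D_{\pi\Delta_ch}$.

Let $f:\F_2^r\to\F_2$ be arbitrary. Choose an integer $\ell\ge1$ and set
\begin{equation}\label{eq:params}
d=\lceil r/\ell\rceil,\quad v=d2^\ell,\quad t=\lceil\log_2(d+1)\rceil,
\end{equation}
and $q=2^t>d$. Pad the input $y$ with zeros, extend $f$ by ignoring the padding, and cut $y$ into $d$ blocks of $\ell$ bits. Let $u(y)\in\F_2^v$ have coordinate $u_{i,a}=1$ exactly when block $i$ equals $a$. The polynomial
\begin{equation}
F(u)=\sum_{a_1,\dots,a_d}f(a_1,\dots,a_d)\,u_{1,a_1}\cdots u_{d,a_d}
\end{equation}
over $\F_2$ has degree at most $d$ and satisfies $F(u(y))=f(y)$. Computing and uncomputing $u(y)$ takes $\Oh(\ell v)$ gates, so it suffices to apply $\hat D_{\pi F}$ on $v$ qubits.

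Expand $F(u+w)=\sum_{j=0}^dF_j(u,w)$ as a formal polynomial, where $F_j$ is homogeneous of degree $j$ in $w$. Fix an $\F_2$-linear map $\tau:\F_q\to\F_2$ with $\tau(1)=1$.

\begin{defn}
An \emph{atom of level $j$}, for $0\le j\le d$, is a Boolean function on $\F_2^v$ of the form
\begin{equation}
h_{j,\lambda,w}(u)=\tau\big(\lambda F_j(u,w)\big),\quad\lambda\in\F_q,\ w\in\F_q^v.
\end{equation}
\end{defn}

The function $F$ is the atom $h_{0,1,0}$. An atom involves a single direction $w$, whatever its level. The next lemma absorbs $t$ further directions into that one. Its ingredients are polarization and interpolation along a line, the latter familiar from the random self-reduction of polynomials \cite{BF}.

\begin{lem}\label{lem:atoms}
If $h$ is an atom of level $j$ and $c_1,\dots,c_t\in\F_2^v$, then $\Delta_{c_t}\cdots\Delta_{c_1}h$ is a sum of at most $8^t$ atoms of level at least $j+t$. The sum is empty if $j+t>d$.
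\end{lem}

\begin{proof}
Let $h=h_{j,\lambda,w}$. For $I\subseteq\{1,\dots,t\}$ put $c_I=\sum_{i\in I}c_i$. Then
\begin{equation}\label{eq:cube}
\Delta_{c_t}\cdots\Delta_{c_1}h(u)=\tau\Big(\lambda\sum_IF_j(u+c_I,w)\Big).
\end{equation}
Let $s$ be an indeterminate, and let $[s^j]$ denote the coefficient of $s^j$. Expanding $F(u+c_I+sw)$ about $u+c_I$ and about $u$ gives
\begin{equation}\label{eq:taylor}
F_j(u+c_I,w)=\sum_{k=0}^d[s^j]F_k(u,c_I+sw).
\end{equation}

Consider a term with $k<j+t$. The polynomial $F_k(u,\sum_is_ic_i+sw)$ is homogeneous of degree $k$ in $(s,s_1,\dots,s_t)$. Its coefficient of $s^j$ is thus zero or has degree $k-j<t$ in $s_1,\dots,s_t$. Each monomial of this coefficient omits some $s_i$, so it sums to zero over $\{0,1\}^t$ in characteristic two. Hence the term vanishes when summed over $I$.

For the other terms, $F_k(u,c_I+sw)$ has degree at most $d<q$ in $s$. By Lagrange interpolation, there are constants $\gamma_{j,\sigma}\in\F_q$ such that $[s^j]g=\sum_{\sigma\in\F_q}\gamma_{j,\sigma}g(\sigma)$ for every polynomial $g$ of degree less than $q$. Substituting into \eqref{eq:taylor} and \eqref{eq:cube}, we obtain
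\begin{equation}\label{eq:atoms}
\Delta_{c_t}\cdots\Delta_{c_1}h=\sum_{k=j+t}^d\sum_I\sum_{\sigma\in\F_q}h_{k,\,\lambda\gamma_{j,\sigma},\,c_I+\sigma w}.
\end{equation}
There are at most $d\cdot2^t\cdot q\le8^t$ terms.
\end{proof}

\begin{thm}\label{thm:small}
For any $f:\F_2^r\to\F_2$ and $\ell\ge1$, with $d,v,t$ as in \eqref{eq:params}, a sequence of $N$ uses of $\hat D_{\pi f}$ can be implemented exactly with Clifford gates, Toffoli gates and measurements, at worst-case cost
\begin{equation}
2^{\Oh(vt)}+\Oh(8^dtv^2N)
\end{equation}
on $2^{\Oh(vt)}$ qubits.
\end{thm}

\begin{proof}
Keep a shelf of $2^v$ phase states for each function $\Delta_{c_i}\cdots\Delta_{c_1}h$, where $h$ is an atom, $0\le i<t$, and $c_1,\dots,c_i\in\F_2^v$. Counting labels, the number of shelves is at most
\begin{equation}
(d+1)q^{v+1}\cdot t\,2^{v(t-1)}\le q^{2v+3}.
\end{equation}

To apply the phase $(-1)^h$ of an atom, teleport the state for $h$, with outcome $c_1$. Then teleport the state for $\Delta_{c_1}h$, with outcome $c_2$, and continue until $t$ states have been used. The remaining correction is $\Delta_{c_t}\cdots\Delta_{c_1}h$. Apply it by treating each atom on the right of \eqref{eq:atoms} recursively. This is exact, by downward induction on the level.

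Start from the atom $F$. Levels rise by at least $t$ with each recursive call, so the recursion tree has depth at most $d/t$. Each node has at most $8^t$ children, so there are at most $2\cdot8^d$ nodes. One use therefore withdraws at most $2t8^d$ states. Summing \eqref{eq:shelf} over the shelves, with $v$ in place of $r$, gives the stated gate count. The teleportations and the computation of $u(y)$ cost no more. All phases are signs, so Lemma~\ref{lem:batch} uses only Clifford and Toffoli gates.

The controller computes once the arithmetic tables of $\F_q$, the constants $\gamma_{j,\sigma}$, and the truth table for every shelf. Since $F$ has at most $2^v$ monomials, this takes $2^{\Oh(vt)}$ steps. Afterwards it spends $\Oh(tv)$ steps per node of the recursion to form labels and locate shelves.
\end{proof}

A Boolean lookup $\ket{a,z}\mapsto\ket{a,z+g(a)}$ with an $m$-bit address is $\hat D_{\pi f}$ for $f(a,z)=zg(a)$, conjugated by a Hadamard gate on $z$. For $m\ge2$, we conclude that $N$ sequential lookups cost at most $S+CN$, for each of the pairs
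\begin{align}
S&=2^{\Oh(m\log m)},&C&=\Oh(2^{\epsilon m}),\label{eq:pair1}\\
S&=2^{\Oh(m^{1+\epsilon})},&C&=2^{\Oh(m/\log m)},\label{eq:pair2}\\
S&=2^{m^2/4+\Oh(m)},&C&=\Oh(m^3).\label{eq:pair3}
\end{align}
Here $\epsilon>0$ is fixed, and the constants may depend on it. The first two pairs are Theorem~\ref{thm:small} with $r=m+1$, taking $\ell=\lceil4/\epsilon\rceil$ and $\ell=\lceil\epsilon\log_2m\rceil$ respectively. The third is Theorem~\ref{thm:rotation} with $m+1$ controls, $\theta=\pi f$, and a dummy target. In that case every $\phi_W$ that is reached is an iterated difference of $\phi$, and so takes values in $\pi\mathbb Z$. The operator $\hat D_{2\phi_W}$ is then the identity and is skipped. Thus all three pairs hold in the worst case and need only Clifford gates, Toffoli gates and measurements.

\subsection{The Role of Feed-Forward}
\label{sec:ff}

Lookup circuits are subject to gate lower bounds that are nearly linear in the table size (see \cite{JR}), and it may seem that we have avoided them simply by preparing states in advance. That is not the whole explanation. Combining the no-programming argument of \cite{NC} with a dimension count shows that a unitary circuit gains at most a constant factor from prepared states, even when they are free.

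\begin{prop}\label{prop:ff}
For almost every table $\theta\in\mathbb R^{2^m}$, the following holds for the function $\phi$ of \eqref{eq:phi}. Suppose a circuit without measurements, supplied with an auxiliary register in some state independent of the data, acts exactly as $\hat D_\phi$ on every data state. Then it has at least $2^m/4$ gates. Both the circuit and the auxiliary state may depend on $\theta$.
\end{prop}

\begin{proof}
A circuit $\hat V$ with $g$ gates touches at most $2g$ auxiliary qubits. We may take their state $\ket\sigma$ to be pure, since a unitary channel is not a mixture of distinct channels. Then $\hat V\ket\psi\ket\sigma=(\hat D_\phi\ket\psi)\ket\omega$ for all $\ket\psi$, where $\ket\omega$ is independent of $\ket\psi$ by linearity. If the same circuit realizes $\hat D_{\phi'}$ with states $\ket{\sigma'}$ and $\ket{\omega'}$, taking inner products gives
\begin{equation}
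\langle\sigma|\sigma'\rangle\hat I=\langle\omega|\omega'\rangle\hat D_\phi^\dagger\hat D_{\phi'}.
\end{equation}
So either $\langle\sigma|\sigma'\rangle=0$ or the two operators are proportional. By \eqref{eq:phi}, the latter means $\hat D_{\phi'}=\pm\hat D_\phi$. One circuit therefore realizes at most $2\cdot4^g$ such operators.

Fix one of the finitely many layouts of $g$ gates. Its gate values range over a set of real dimension at most $4g$. The pairs consisting of gate values and an operator $\hat D_\phi$ that they realize form a semialgebraic set, with finite fibers over the gate values. This set, and its projection to the operators, have dimension at most $4g$ \cite{BCR}. The operators $\hat D_\phi$ form a torus of dimension $2^m$, in which the projection has measure zero if $4g<2^m$.
\end{proof}

In Algorithm~\ref{alg:main}, a typical use touches only $\Oh(m^2)$ qubits of the stock, but which qubits these are is decided during the use.

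\subsection{Time Complexity}
\label{sec:time}

We now insert these constructions into amplitude amplification. Table~\ref{tab:cost} collects the results.

\begin{thm}\label{thm:main}
Let $\mathcal B$ be a Bayesian network with $n$ nodes and indegree at most $m$, and let $P(e)>0$. Without knowledge of $P(e)$, one can produce $k$ independent exact samples from $P(\mathcal Q|\mathcal E=e)$ at expected cost
\begin{equation}\label{eq:final}
\Oh\!\left(n\min\left\{S_m+\frac{km^3}{\sqrt{P(e)}},\ \frac{k2^m}{\sqrt{P(e)}}\right\}\right).
\end{equation}
If $m\ge2$ and all table entries are multiples of $2^{-B}$ for an integer $B\ge1$, one can also produce them with only Clifford gates, Toffoli gates and measurements, at expected cost
\begin{equation}\label{eq:finalB}
\Oh\big(nB\,(S+kC\,P(e)^{-1/2})\big),
\end{equation}
where $(S,C)$ is any of the pairs \eqref{eq:pair1}--\eqref{eq:pair3}.
\end{thm}

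\begin{proof}
Run QSearch $k$ times with $\hat A=\AB$, keeping the stock between runs. The expected number of uses of $\AB$ and its inverse is $\bar N=\Oh(kP(e)^{-1/2})$. Theorem~\ref{thm:prep} implements these uses exactly, so the outputs have the distribution found in section~\ref{sec:aa}. Reflections, measurements and resets add $\Oh(n)$ per use. This proves \eqref{eq:final}.

For \eqref{eq:finalB}, give node $i$ an additional $B$-qubit register $R_i$, and replace $\hat U_i$ by the following unitary. Apply Hadamard gates to $R_i$. Look up the integer $L=2^BP(X_i=1|a)$, where $a$ is the value of the parents. Flip qubit $i$ if $R_i<L$, and erase $L$ by a second lookup. When qubit $i$ and $R_i$ start at zero, this sets $X_i=1$ with probability exactly $P(X_i=1|a)$.

The product of these unitaries is an operator $\hat A$ on $n'=n(B+1)$ qubits. In the state $\hat A\ket0^{\otimes n'}$, the node qubits have distribution $P$. Each use of $\hat A$ or $\hat A^\dagger$ takes two lookups in each of $n(B+1)$ fixed Boolean tables, and $\Oh(nB)$ further Clifford and Toffoli gates. Give each table its own stock and run QSearch as before.
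\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Method & Setup & Per iteration\\ \hline
Ref.~\cite{LYC} & none & $\Oh(2^m)$\\
Refs.~\cite{HKW,Beals} combined & $2^m\mathrm{poly}(m)$ & $2^{m/2}\mathrm{poly}(m)$\\ \hline
Eqs.~\eqref{eq:finalB}, \eqref{eq:pair1} & $2^{\Oh(m\log m)}$ & $\Oh(2^{\epsilon m})$\\
Eqs.~\eqref{eq:finalB}, \eqref{eq:pair2} & $2^{\Oh(m^{1+\epsilon})}$ & $2^{\Oh(m/\log m)}$\\
Eq.~\eqref{eq:final} & $\Oh(2^{m^2/4+2m})$ & $\Oh(m^3)$
\end{tabular}
\caption{\label{tab:cost}Gate counts per node. One sample costs $n$ times the setup entry plus $nP(e)^{-1/2}$ times the last entry. The three middle rows omit factors depending on the bit length of the table entries. The first and last rows hold for arbitrary real entries.}
\end{table}

When $P(e)\le2^{-m^2/2-4m}$, the setup term in \eqref{eq:final} is absorbed, and even the first sample costs $\Oh(nm^3P(e)^{-1/2})$ in total. For example, if the entries in the tables of the evidence nodes lie in $[1/3,2/3]$, then $P(e)\le(2/3)^{|\mathcal E|}$, and $|\mathcal E|\ge m^2+7m$ suffices. For any value of $P(e)$, the same bound holds per sample once $k\ge S_m\sqrt{P(e)}$. The stock depends only on the tables, so it can also be shared among queries with different evidence.

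\section{Conclusion}
\label{sec:conc}

The square-root speedup for Bayesian inference does not require a factor exponential in the indegree in every iteration. We have replaced the factor $2^m$ of \cite{LYC}, and the factor $2^{m/2}$ available from parallel mass production, by $m^3$, at an additive cost independent of the evidence. The samples remain exact, the classical control obeys the same bound, and the total is never asymptotically worse than that of \cite{LYC}. Theorems~\ref{thm:rotation} and~\ref{thm:small} apply to any quantum algorithm that consults a fixed table sufficiently often.

The improvement is in the number of operations. The algorithm of \cite{LYC} needs only $\Oh(n)$ qubits, whereas our stock is quasipolynomial in the table size. On a machine that pays for every idle qubit, for instance through active error correction, that cost would outweigh the saving. The constants in \cite{AKS} are also large, though Batcher's simple network \cite{Batcher} can be substituted at the price of one more factor of $m$.

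Two questions remain. The first is whether a stock of size $2^{\Oh(m)}$ can support an amortized cost of $\mathrm{poly}(m)$, or even $2^{\epsilon m}$. Theorem~\ref{thm:small} misses the latter by a factor $\log m$ in the exponent. The second is whether $m^3$ can be lowered to $m$. One factor of $m$ comes from the length of the teleportation chain, and another from sorting. Removing both would make a Grover iteration as cheap as a classical pass through the network.

\end{document}
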